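# The Exact Cost of Joint Differential Privacy in Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax error of noisy matrix completion under user-level $(\epsilon,\delta)$-joint differential privacy, including its leading constant, in the high-privacy regime where privacy is the main source of error. With $m$ users, $n$ items, $|\Omega|$ ratings, rank $r$, incoherence $\beta$ and noise variance $\nu^2$, the error per entry is

$$\frac{1+o(1)}{1+B},\qquad B=\frac{\epsilon^2 m|\Omega|}{2\pi\beta r^2\nu^2n^2},$$

and it is attained in polynomial time. The formula does not contain $\delta$. The factor $\log(1/\delta)$ in earlier guarantees can therefore be removed, although we prove that no method calibrated by standard Rényi accounting can remove it. Our main tool is a mechanism that is private on every input and releases a sum of nearly orthogonal unit vectors with variance $(2\pi+o(1))/\epsilon^2$ per coordinate.

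## 1 INTRODUCTION

A recommendation service sees a few noisy entries of a low-rank matrix $\mathbf X^*\in\mathbb R^{m\times n}$ and predicts the rest. Row $i$ holds the preferences of user $i$. Joint differential privacy (Kearns et al., 2014) allows her own predictions to depend freely on her ratings, but requires that the predictions for everyone else hide them.

A sequence of algorithms has reduced the error under this constraint: private Frank–Wolfe (Jain et al., 2018), private alternating least squares (DPALS; Chien et al., 2021), and private factorized gradient descent (DPLMC; Wang, Zhao and Kolar, 2023). In each, a trusted server adds Gaussian noise to sums of user contributions. The privacy term proved for DPLMC has order $\beta^3r^4n^2\log(1/\delta)\log^3m/(m|\Omega|\epsilon^2)$, apart from its dependence on the singular values.

We ask how much of this price is necessary. The factor $\log(1/\delta)$ looks unavoidable. It is needed for worst-case sums (Steinke and Ullman, 2016). Pure differential privacy is no alternative when $\epsilon m\ll n$, since a purely private release carries at most $\epsilon m$ nats of information. However, the users' gradients in matrix factorization are nearly orthogonal near the solution. We show that this property removes the dependence on $\delta$ and leads to the exact minimax error.

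**Contributions.** We give a polynomial-time method with error $(1+o(1))/(1+B)$, and a matching lower bound for every jointly private method. The error scales with the observation noise, and no separate sample size condition is needed for initialization. We also show that Rényi accounting costs a factor of order $\log(1/\delta)$ in $B$, whatever algorithm it is applied to. The underlying mechanism applies to general sums. On nearly orthogonal unit vectors, it replaces the usual Gaussian variance $8\log(1/\delta)/\epsilon^2$ by $2\pi/\epsilon^2$. All results are asymptotic, in the regime of Section 3.3. Table 1 gives a comparison.

Table 1: Error due to privacy. The first two rates follow Wang et al. (2023, Table 1), with $\log(1/\delta)$ displayed. Each row holds under its own paper's assumptions.

| Method | Privacy term | Initialization requires |
|---|---|---|
| DPALS | $\widetilde O\big(r^5n^2\log(1/\delta)/(m\lvert\Omega\rvert\epsilon^2)\big)$ | $m=\widetilde\Omega(n/\epsilon)$ |
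| DPLMC | $\widetilde O\big(r^4n^2\log(1/\delta)/(m\lvert\Omega\rvert\epsilon^2)\big)$ | $\lvert\Omega\rvert=\widetilde\Omega(r^{5/2}n^{3/2})$ |
| This paper, as $B\to\infty$ | $(2\pi+o(1))\beta r^2\nu^2n^2/(m\lvert\Omega\rvert\epsilon^2)$, optimal | no further condition |

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm. Rows are treated as column vectors. Set $L=\log(1/\delta)$. Outside Table 1, $\widetilde O(\cdot)$ hides fixed powers of $L$. For a quantity $x$ computed on two inputs, $\Delta x=x'-x$.

## 2 RELATED WORK

The closest works are Chien et al. (2021) and Wang et al. (2023). Both prove upper bounds, and the former conjectures that its dependence on $n$ and $\epsilon m$ is tight. Our lower bound confirms this dependence for the noisy model in our regime. It sharpens the tracing arguments of Bun et al. (2014) and Cai et al. (2021) to give an exact constant.

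Dong et al. (2021) and Wei et al. (2026) establish forms of high-dimensional optimality for Gaussian noise among data-independent additive noises. Our noise depends on the data, so these results do not apply. The lower bound of Steinke and Ullman (2016) duplicates records, which violates near-orthogonality. Leading terms free of $\delta$ are known for Gaussian mean estimation when the sample size exceeds the dimension divided by $\epsilon$ (Hopkins et al., 2023). We work below that sample size. Yun and Dudeja (2025) give sharp asymptotics for one particular private PCA mechanism.

We use several earlier ideas. Favoring a half-space is the local randomizer of Duchi et al. (2018), and multiplying such factors gives an exponential mechanism (McSherry and Talwar, 2007). Our stability test follows Dwork and Lei (2009). Dwork et al. (2014) and d'Orsi and Novikov (2025) exploit spectral gaps and coherence in a related way. Stable filters appear in Tsfadia et al. (2022) and Brown et al. (2023). Those filters remove outlying records, while ours removes records that resemble too many others. The spectral analysis uses the leave-one-out method (Abbe et al., 2020).

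## 3 PRELIMINARIES

### 3.1 Noisy Matrix Completion

Each entry is observed independently with probability $p$. Let $\omega_{ij}$ be its indicator. User $i$ holds row $i$ of $(\omega_{ij})$ and of

$$Y_{ij}=\omega_{ij}(X^*_{ij}+\nu E_{ij}),\qquad E_{ij}\overset{\text{iid}}\sim N(0,1).$$

Put $k=np$, $d=mp$ and $|\Omega|=mnp$. These are the expected numbers of ratings per user, per item and in total.

Let $\mathcal X$ be the class of rank-$r$ matrices whose singular value decomposition $\mathbf U^*\boldsymbol\Sigma\mathbf V^{*\top}$ satisfies

$$\|\mathbf X^*\|_F^2\le mn,\quad \sigma_r^2\ge\frac{mn}{\log m},\quad \|\mathbf U^*\|_{2,\infty}^2\le\frac{\beta r}m,\quad \|\mathbf V^*\|_{2,\infty}^2\le\frac{\log^2m}n.$$

The risk of a method is $\sup_{\mathbf X^*\in\mathcal X}\mathbb E\|\widehat{\mathbf X}-\mathbf X^*\|_F^2/(mn)$. Predicting zero has risk at most one. The parameters $r,\beta,\nu,p$ are known.

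### 3.2 Privacy Notion

Two laws $P,P'$ are *$(\epsilon,\delta)$-indistinguishable* if $P(A)\le e^\epsilon P'(A)+\delta$ and $P'(A)\le e^\epsilon P(A)+\delta$ for every event $A$.

**Definition 3.1** (Kearns et al., 2014). A method is *$(\epsilon,\delta)$-joint DP* if, for every user $\ell$ and any two data sets differing only in her data, the laws of $(\widehat{\mathbf X}_{i*})_{i\ne\ell}$ are $(\epsilon,\delta)$-indistinguishable.

The data sets are arbitrary, and both the rated items and the ratings may change.

**Definition 3.2.** A method is *Rényi calibrated* if the same pairs of laws have Rényi divergence at most $\gamma\rho$ at every order $\gamma>1$, where $\rho+2\sqrt{\rho L}\le\epsilon$.

This implies $(\epsilon,\delta)$-joint DP (Mironov, 2017). It is the accounting used for DPLMC.

### 3.3 Asymptotic Regime

**Assumption 3.3.** The quantities $r\ge1$, $\beta>1$, $\nu>0$ and $c>0$ are fixed, and $m\to\infty$. With $1/K=\max\{p,\epsilon,\epsilon m/n\}$,

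$$\liminf B>0,\qquad \delta\le m^{-1-c},\qquad \frac{\log K}{\sqrt L}\to\infty.$$

For inverse-polynomial $\delta$, the last condition can be met with $K=m^{o(1)}$. One example is $m=n$, $p=n^{-0.6}$, $\delta=n^{-10}$ and $n^{-0.2}\le\epsilon\le n^{-0.01}$.

The restriction on $\epsilon$ has a natural meaning when $m\ge n$, as Wang et al. assume. The term $1/B$ dominates the nonprivate rate $\nu^2rm/|\Omega|$ exactly when $\epsilon\ll n/m$. For inverse-polynomial $\delta$, our assumption asks for this with a subpolynomial margin.

Since $B\asymp\epsilon^2d^2/k$, the assumption gives

$$\min\{k,d\}\gtrsim K^2B,\qquad \epsilon d\gtrsim K,\qquad n\lesssim m^2.\tag{3.1}$$

Moreover, $\log(mn)=O(L)$, and $K$ eventually exceeds every fixed power of $L$. All statements below are understood to hold sufficiently far along the sequence.

## 4 PROPOSED METHOD

**Privacy leakage.** We first describe the idea informally. Suppose a sum of unit vectors $g_i$ is released with noise $\tau\xi$, where $\xi$ is standard Gaussian. User $i$ contributes approximately $\langle g_i,\xi\rangle/\tau$ to the log-likelihood ratio. This term is unbounded, and controlling its tail costs $\log(1/\delta)$.

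**Shaping the privacy loss.** Let $f(t)\approx\frac12\operatorname{sign}(t)$. We multiply the noise density by $\exp(\epsilon f(\langle g_i,\xi\rangle))$ for every user, and add a linear tilt that restores mean zero. If the $g_i$ are nearly orthogonal, user $i$'s contribution becomes

$$\frac{\langle g_i,\xi\rangle}{\tau}+\epsilon f(\langle g_i,\xi\rangle)-\frac{\epsilon\langle g_i,\xi\rangle}{\sqrt{2\pi}}.$$

At $\tau=\sqrt{2\pi}/\epsilon$, the two unbounded terms cancel.

**Aligned users.** About $1/\epsilon$ aligned users can spoil the cancellation, and so small a group cannot be reliably detected by a private test. We therefore reduce a user's weight gradually, on a logarithmic scale, as other vectors align with hers.

### 4.1 Releasing a Sum

Given a small $\eta>0$, set

$$\Lambda=\log(1/\eta),\qquad \iota=(\sqrt L/\Lambda)^{1/4},\qquad \epsilon_0=(1-3\iota)\epsilon.$$

For a standard normal $T_0$, define

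$$f(t)=\mathbb P(T_0\le t/\iota)-\tfrac12,\qquad \bar f=\mathbb Ef'(T_0)=\frac1{\sqrt{2\pi(1+\iota^2)}},\qquad \tau=\frac1{\epsilon_0\bar f}.$$

Then $|f|\le1/2$, $|f'|\le1/\iota$ and $|f''|\le1/\iota^2$.

**Algorithm 1: Shaped Sum**

**Input:** a base point $b\in\mathbb R^N$, a matrix $\mathbf G$ with unit rows $g_1,\dots,g_m\in\mathbb R^N$, and an alarm level $\Phi_0\in[0,1]$.

1. Compute the crowding scores and weights
$$c_i=\eta^2+\epsilon\sum_{i'\ne i}\big(|\langle g_i,g_{i'}\rangle|-\eta^3\big)_+,\qquad \theta_i=\frac{(\log(\eta/c_i))_+}{\Lambda}\in[0,1].$$
2. Compute $\Phi=\min\{1,\max(\Phi_0,\Phi_1,\Phi_2)\}$, where
$$\Phi_1=\min_{\alpha\in[0,1]^m}\Big\{\eta\epsilon\sum_i(1-\alpha_i)+\frac{\sqrt\epsilon}\eta\|\operatorname{diag}(\alpha)\mathbf G\|\Big\},\qquad \Phi_2=\eta^4\epsilon\sum_i(1-\theta_i)^2.$$
3. Return $\perp$ if $\Phi=1$ or $\Phi+\operatorname{Lap}(1/(4L))>1/2$.
4. Let $\Psi(\xi)=\epsilon_0\sum_i\theta_if(\langle g_i,\xi\rangle)$. Draw $\xi$ with density proportional to
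$$\exp\big(-\|\xi\|^2/2+\Psi(\xi)-\langle\lambda,\xi\rangle\big),\tag{4.1}$$
where $\lambda$ is chosen so that $\mathbb E\xi=0$.
5. Return $h+\tau\xi$, where $h=b+\sum_i\theta_ig_i$.

The vector $\lambda$ exists and is unique, since it minimizes the strictly convex and coercive log normalizer of (4.1).

### 4.2 Differentially Private Algorithm

The server computes a spectral estimate, keeps it secret, and privately releases the result of one gradient step. The step cancels the first-order effect of the initial estimate, so the initialization needs no added noise.

**Algorithm 2: Matrix Completion by Shaped Sums** (with $\eta=K^{-1/40}$)

1. Each user keeps at most her first $2k$ ratings and clips them to $[-L^2,L^2]$. We retain the names $\mathbf Y,\omega$.
2. The server lets $\widehat{\mathbf U}/\sqrt m$ be an orthonormal basis of the top-$r$ left singular space of $\mathbf Y$. It computes
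$$\widehat{\mathbf V}=\mathbf Y^\top\widehat{\mathbf U}/d,\quad \mathbf C=\widehat{\mathbf V}^\top\widehat{\mathbf V}/n,\quad \mathbf W=\widehat{\mathbf V}\mathbf C^{-1/2},\quad R_{ij}=Y_{ij}-\omega_{ij}\langle\hat u_i,\hat v_j\rangle.$$
3. Set $\Gamma=(1+2/L)\nu\sqrt{\beta rk}$ and $\tilde g_i=\mathbf R_{i*}\hat u_i^\top/\Gamma\in\mathbb R^{n\times r}$. Let $\gamma_i=\min\{1,(1-1/L)/\|\tilde g_i\|_F\}$. Using the standard basis $\mathbf e_i$ of $\mathbb R^m$, pad to unit vectors
$$g_i=\Big(\gamma_i\tilde g_i,\ \sqrt{1-\|\gamma_i\tilde g_i\|_F^2}\ \mathbf e_i\Big)\in\mathbb R^{nr+m}.$$
4. Put $\mathbf H_j=d^{-1}\sum_i\omega_{ij}\gamma_i\hat u_i\hat u_i^\top$. Let $\Phi_0$ be the largest of the following six numbers, capped at one:
$$2-\frac{L^2\sigma_r(\mathbf Y)^2}{kd},\quad \frac{\sigma_{r+1}(\mathbf Y)^2}{\eta^2kd},\quad \frac{\max_j\sum_i\omega_{ij}}{Ld},\quad \frac{\|\mathbf W\|_{2,\infty}}{L^2},\quad \frac{\|\mathbf R\|^2}{\eta^2kd},\quad \frac{\max_j\|\mathbf H_j-\mathbf I\|}\eta.$$
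If $\operatorname{rank}\mathbf Y<r$, set $\Phi_0=1$.
5. Run Algorithm 1 with $b=(d\widehat{\mathbf V}/\Gamma,0)$. If it returns $\perp$, everyone predicts zero. Otherwise let $\mathbf Z$ be $\Gamma/d$ times the $n\times r$ block of its output, and publish the column space of $\mathbf Z$.
6. Each user fits her ratings by least squares in this space and clips her predictions to $[-L^2,L^2]$.

The matrix $\mathbf W/\sqrt n$ is an orthonormal basis of the top right singular space, and

$$\mathbf{YW}/k=\widehat{\mathbf U}\mathbf C^{1/2}.\tag{4.2}$$

The eigenvalues of $\mathbf C$ are $\sigma_a(\mathbf Y)^2/(kd)$ for $a\le r$. Rotating the basis in line 2 leaves every test unchanged and rotates $\mathbf Z$ in law. The law of the published space is therefore independent of the basis, and the proofs may choose it freely.

## 5 MAIN RESULTS

### 5.1 Privacy Guarantee

Call two inputs of Algorithm 1 *close* if $\Phi_0=\Phi_0'=1$, or if for some $\ell$,

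$$|\Delta\Phi_0|\le\eta\epsilon,\qquad \sum_{i\ne\ell}\|\Delta g_i\|^2\le\eta^{20}\epsilon,\qquad \Big\|\Delta b+\sum_{i\ne\ell}\Delta g_i\Big\|\le\sqrt\eta.\tag{5.1}$$

In particular, replacing one unit vector by any other gives close inputs.

**Theorem 5.1.** Suppose $\delta\to0$, $\epsilon\le\eta^3$ and $\Lambda/\sqrt L\to\infty$. The following hold uniformly in $m$ and $N$.

(a) On close inputs, the outputs of Algorithm 1 are $((1-\iota)\epsilon,O(\delta^2))$-indistinguishable.

(b) Suppose $\Phi_0\le1/4$, $\|\mathbf G\|^2\le\eta^2/(16\epsilon)$, and $|\langle g_i,g_{i'}\rangle|\le\eta^3$ for $i\ne i'$. Then $\perp$ has probability at most $\delta$. Otherwise the output is $b+\sum_ig_i+\tau\xi$, where
$$\tau^2=\frac{2\pi+o(1)}{\epsilon^2},\qquad \mathbb E\xi=0,\qquad \|\operatorname{Cov}(\xi)-\mathbf I\|=o(1),$$
and $\xi$ is $O(1)$-sub-Gaussian.

(c) There is a polynomial-time implementation whose output on each input is $(\sqrt\eta\,\epsilon,O(\delta^2))$-indistinguishable from that of Algorithm 1.

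Near-orthogonality is needed only for accuracy. Privacy holds for all unit vectors. Running times are measured in real arithmetic, with exact singular value decompositions.

**Theorem 5.2.** Under Assumption 3.3, Algorithm 2, implemented as in Theorem 5.1(c), runs in polynomial time and is $(\epsilon,\delta)$-joint DP.

### 5.2 Utility Guarantee

**Theorem 5.3.** Under Assumption 3.3, Algorithm 2 has risk at most $(1+o(1))/(1+B)$.

### 5.3 Lower Bound

**Theorem 5.4.** Under Assumption 3.3:

(a) Every $(\epsilon,\delta)$-joint DP method has risk at least $(1-o(1))/(1+B)$.

(b) Every Rényi calibrated method has risk at least $(1-o(1))/(1+\pi B/L)$.

If $B/\log^3m\to\infty$, part (a) also holds on the subclass with $\|\mathbf V^*\|_{2,\infty}^2\le\beta r/n$, which is the incoherence condition of Wang et al. (2023).

**Corollary 5.5.** Under Assumption 3.3, the minimax risk under $(\epsilon,\delta)$-joint DP is

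$$(1+o(1))\left(1+\frac{\epsilon^2m|\Omega|}{2\pi\beta r^2\nu^2n^2}\right)^{-1}.$$

The lower bound allows unlimited computation and a different message for each user. Publishing one subspace is thus asymptotically as good as any personalized scheme. Part (b) shows that, when $B\gg L$, every Rényi calibrated method has at least $(1-o(1))\log(1/\delta)/\pi$ times the optimal error.

## 6 CONCLUSION AND FUTURE WORK

We have identified the exact cost of joint differential privacy in a regime where it dominates the statistical error. Attaining it requires going beyond Rényi accounting, which we do by making each user's privacy loss essentially bounded.

The results require $\epsilon\to0$ and fixed rank, and we make no claim about performance at practical sizes. The constant for fixed $\epsilon$ remains open, as does the transition where privacy and statistical error are comparable. Since Theorem 5.1 makes no reference to matrix completion, it may also apply to other problems with nearly orthogonal user gradients.

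## References

E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 2020.

S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Mathematical Research Letters*, 1994.

D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

G. Brown, S. Hopkins, and A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. *COLT*, 2023.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

T. T. Cai, Y. Wang, and L. Zhang. The cost of privacy. *Annals of Statistics*, 2021.

L. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

S. Chien, P. Jain, W. Krichene, S. Rendle, S. Song, A. Thakurta, and L. Zhang. Private alternating least squares. *ICML*, 2021.

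C. Davis and W. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 1970.

J. Dong, W. Su, and L. Zhang. A central limit theorem for differentially private query answering. *NeurIPS*, 2021.

T. d'Orsi and G. Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679, 2025.

J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

R. Dwivedi, Y. Chen, M. Wainwright, and B. Yu. Log-concave sampling: Metropolis–Hastings algorithms are fast. *JMLR*, 2019.

C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

C. Dwork, K. Talwar, A. Thakurta, and L. Zhang. Analyze Gauss. *STOC*, 2014.

S. Hopkins, G. Kamath, M. Majid, and S. Narayanan. Robustness implies privacy in statistical estimation. *STOC*, 2023.

P. Jain, O. Thakkar, and A. Thakurta. Differentially private matrix completion revisited. *ICML*, 2018.

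M. Kearns, M. Pai, A. Roth, and J. Ullman. Mechanism design in large games: Incentives and privacy. *ITCS*, 2014.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

I. Mironov. Rényi differential privacy. *CSF*, 2017.

T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, and U. Stemmer. FriendlyCore: Practical differentially private aggregation. *ICML*, 2022.

L. Wang, B. Zhao, and M. Kolar. Differentially private matrix completion through low-rank matrix factorization. *AISTATS*, 2023.

Y. Wei, A. Bienstock, and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.

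Y. Yun and R. Dudeja. High-dimensional asymptotics of differentially private PCA. arXiv:2511.07270, 2025.

## A Proof of Theorem 5.1

Set $q=2L$. We have $\iota\to0$, and both $q$ and $1/\iota$ are at most polynomial in $\Lambda$. Thus any positive power of $\eta$ absorbs fixed powers of $q$, $1/\iota$ and $\Lambda$.

### A.1 Stability of the Weights

**Lemma A.1.** If $\Phi_1\le2$, then $\epsilon\sum_ig_ig_i^\top/c_i\preceq21\mathbf I$. Equivalently, for all real $t_i$,

$$\Big\|\sum_it_ig_i\Big\|^2\le\frac{21}\epsilon\sum_ic_it_i^2.\tag{A.1}$$

Moreover, for each $i$, at most $20/(\eta^4\epsilon)$ indices $i'$ satisfy $|\langle g_i,g_{i'}\rangle|>\eta^3$.

*Proof.* Take a minimizer $\alpha$ in $\Phi_1$ and let $I=\{i:\alpha_i<1/2\}$. Then $|I|\le4/(\eta\epsilon)$, and the rows outside $I$ form a matrix of squared norm at most $16\eta^2/\epsilon$. Since $c_i\ge\eta^2$, these rows contribute at most $16\mathbf I$.

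For $i\in I$,

$$\epsilon\sum_{i'\in I}|\langle g_i,g_{i'}\rangle|\le\epsilon+\epsilon|I|\eta^3+c_i-\eta^2\le5c_i.$$

A symmetric matrix is dominated by the diagonal matrix of its absolute row sums. The Gram matrix on $I$ is therefore at most $5\operatorname{diag}(c_i)/\epsilon$, and these rows contribute at most $5\mathbf I$.

The number of large inner products is at most $|I|+16\eta^2/(\epsilon\eta^6)$. ∎

**Lemma A.2.** For close inputs with $\Phi<1$, we have $\Phi_1'\le2$ and $|\Delta\Phi|=O(\eta\epsilon)$. Furthermore,

$$\sum_{i\ne\ell}c_i'(\Delta\theta_i)^2=O(\epsilon/\Lambda^2),\tag{A.2}$$

$$\Delta h=\theta_\ell'g_\ell'-\theta_\ell g_\ell+e,\qquad \|e\|=O(1/\Lambda).\tag{A.3}$$

*Proof.* Setting $\alpha_\ell=0$ in either minimizer gives

$$|\Delta\Phi_1|\le\eta\epsilon+(\sqrt\epsilon/\eta)\,\eta^{10}\sqrt\epsilon\le2\eta\epsilon.$$

So Lemma A.1 applies to both inputs.

Join two indices other than $\ell$ if their inner product exceeds $\eta^3$ in absolute value on either input. This graph has maximum degree at most $40/(\eta^4\epsilon)$. For $i\ne\ell$,

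$$|\Delta c_i|\le\epsilon|\langle g_i,g_\ell\rangle|+\epsilon|\langle g_i',g_\ell'\rangle|+s_i,\qquad s_i=\epsilon\sum_{i'\sim i}(\|\Delta g_i\|+\|\Delta g_{i'}\|).$$

The degree bound and (5.1) give $\|s\|\le80\eta^6\sqrt\epsilon$. In particular $|\Delta c_i|\le c_i/2$, so $|\Delta\theta_i|\le2|\Delta c_i|/(\Lambda c_i)$. Hence

$$\frac{\Lambda^2}\epsilon\sum_{i\ne\ell}c_i'(\Delta\theta_i)^2\lesssim\epsilon\sum_i\frac{\langle g_i,g_\ell\rangle^2}{c_i}+\epsilon\sum_i\frac{\langle g_i',g_\ell'\rangle^2}{c_i'}+\frac{\|s\|^2}{\epsilon\eta^2}=O(1).$$

This is (A.2). It implies $\sum_{i\ne\ell}(\Delta\theta_i)^2=O(\epsilon/\eta^2)$. Also $\|1-\theta\|\le\eta^{-2}\epsilon^{-1/2}$, because $\Phi_2<1$. Expanding the square gives $|\Delta\Phi_2|=O(\eta\epsilon)$, which completes the bound on $\Delta\Phi$.

Finally,

$$e=\Big(\Delta b+\sum_{i\ne\ell}\Delta g_i\Big)-\sum_{i\ne\ell}(1-\theta_i)\Delta g_i+\sum_{i\ne\ell}\Delta\theta_i\,g_i'.$$

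The first term has norm at most $\sqrt\eta$. The second has norm at most $\eta^8$ by Cauchy–Schwarz. The third is $O(1/\Lambda)$ by (A.1) and (A.2). ∎

### A.2 The Noise Distribution

Fix inputs as in Lemma A.2. For $t\in[0,1]$, let $\Psi_t=\Psi+t\Delta\Psi$. Let $\mu_t$ be the mean-zero law (4.1) with potential $\Psi_t$. Its tilt $\lambda_t$ is smooth in $t$ by the implicit function theorem. Expectations below are under $\mu_t$, and all bounds are uniform in $t$.

Since $\theta_i>0$ implies $c_i<\eta$, Lemma A.1 gives

$$\|\nabla^2\Psi_t\|\le21\eta/\iota^2=o(1)\quad\text{everywhere}.\tag{A.4}$$

Lemma E.1 therefore applies to $\mu_t$. For a unit vector $y$, integration by parts gives

$$\operatorname{Cov}(\langle y,\xi\rangle,F)-\mathbb E\,\partial_yF=\operatorname{Cov}(\partial_y\Psi_t,F)=O(\eta/\iota^2)\sqrt{\operatorname{Var}F}.\tag{A.5}$$

The last step uses (A.4) and Lemma E.1. Taking $F$ linear shows that $\|\operatorname{Cov}(\xi)-\mathbf I\|=O(\eta/\iota^2)$. These two conclusions hold for every tilt $\lambda$.

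Let $\Pi$ subtract the $L^2(\mu_t)$ projection onto affine functions:

$$\Pi F=F-\mathbb EF-\big\langle\operatorname{Cov}(\xi)^{-1}\operatorname{Cov}(\xi,F),\xi\big\rangle.$$

The coefficient vector has norm $O(\sqrt{\operatorname{Var}F})$. Since $\Pi$ annihilates linear functions, Lemma E.1 gives, for every constant vector $v$,

$$\|\Pi F\|_{L^q}\lesssim\sqrt q\,\big\|\,\|\nabla F-v\|\,\big\|_{L^q}.\tag{A.6}$$

Now let $g$ be any unit vector and put $T=\langle g,\xi\rangle$. Apply (A.5) with $y=g$ and $F=u(T)$, where $u$ is the solution in Lemma E.2. For bounded continuous $\psi$, this gives

$$|\mathbb E\psi(T)-\mathbb E\psi(T_0)|\lesssim(\eta/\iota^2)\|\psi\|_\infty.$$

Thus $\mathbb Ef(T)=O(\eta/\iota^2)$ and $\mathbb Ef'(T)=\bar f+O(\eta/\iota^3)$. By (A.5) again, $\operatorname{Cov}(\xi,f(T))$ is within $O(\eta/\iota^3)$ of $\bar fg$. Consequently

$$\big\|\Pi f(T)-\big(f(T)-\bar fT\big)\big\|_{L^q}\lesssim\sqrt q\,\eta/\iota^3.\tag{A.7}$$

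### A.3 The Privacy Loss

**Lemma A.3.** Let $(p_t)_{t\in[0,1]}$ be a family of densities that can be differentiated under the integral. Suppose $\partial_t\log p_t=M_t+D_t$, where $|M_t|\le a$, $\|D_t\|_{L^q(p_t)}\le a'/\mathrm e$ and $a+a'\le1$. Then $p_0$ and $p_1$ are $(a+a',3\delta^2)$-indistinguishable.

*Proof.* We have $\mathbb E(|D_t|-a')_+\le\mathbb E|D_t|^q/(a')^{q-1}\le\delta^2$. For every event $A$, it follows that $|\partial_tp_t(A)|\le(a+a')p_t(A)+\delta^2$. Apply Grönwall's inequality in both directions. ∎

Let $p_t$ be the density of $h+t\Delta h+\tau\xi$ with $\xi\sim\mu_t$. The function $\partial_t\log\mu_t$ differs from $\Delta\Psi$ by an affine function. It is orthogonal to all affine functions, because the mass and mean of $\mu_t$ are constant. It therefore equals $\Pi\Delta\Psi$. Also, $\mathbb E\nabla\log\mu_t=0$ gives $\lambda_t=\mathbb E\nabla\Psi_t$. Hence

$$\partial_t\log p_t=\Pi\Delta\Psi+\frac{\langle\xi,\Delta h\rangle}\tau-\frac{\langle\nabla\Psi_t-\mathbb E\nabla\Psi_t,\Delta h\rangle}\tau.\tag{A.8}$$

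Since $\|\Delta h\|=O(1)$, the last term has $L^q$ norm $O(\epsilon\sqrt q\,\eta/\iota^2)$.

Write $T=\langle g_\ell,\xi\rangle$ and $T'=\langle g_\ell',\xi\rangle$. Then

$$\Delta\Psi=\epsilon_0\big(\theta_\ell'f(T')-\theta_\ell f(T)+F_1+F_2\big),$$

where

$$F_1=\sum_{i\ne\ell}\Delta\theta_i\,f(\langle g_i',\xi\rangle),\qquad F_2=\sum_{i\ne\ell}\theta_i\big[f(\langle g_i',\xi\rangle)-f(\langle g_i,\xi\rangle)\big].$$

**Changes in the weights.** By (A.1) and (A.2), $\|\nabla F_1\|=O(1/(\iota\Lambda))$ everywhere. So (A.6) gives

$$\|\Pi F_1\|_{L^q}=O\big(\sqrt q/(\iota\Lambda)\big)=O(\iota^3).$$

**Changes in the other vectors.** Restrict $\mathbf G,\mathbf G'$ to the rows $i\ne\ell$ with $\theta_i>0$, and call the results $\mathbf G_+,\mathbf G_+'$. Both have norm at most $\epsilon^{-1/2}$, by Lemma A.1 and (5.1). We have

$$\nabla F_2=\sum_{i\ne\ell}\theta_i\big[f'(\langle g_i',\xi\rangle)-f'(\langle g_i,\xi\rangle)\big]g_i'+\Delta\mathbf G_+^\top w(\xi),$$

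where $w_i(\xi)=\theta_if'(\langle g_i,\xi\rangle)$. The first sum has norm at most $\iota^{-2}\epsilon^{-1/2}\|\Delta\mathbf G_+\xi\|$. The map $w$ is $\iota^{-2}\epsilon^{-1/2}$-Lipschitz.

For any $A$-Lipschitz vector map $z$ and any matrix $\mathbf M$, Lemma E.1 applied row by row and Minkowski's inequality give

$$\big\|\,\|\mathbf M(z-\mathbb Ez)\|\,\big\|_{L^q}\lesssim\sqrt q\,A\|\mathbf M\|_F.$$

Apply this to $z=\xi$ and to $z=w$, using $\|\Delta\mathbf G_+\|_F\le\eta^{10}\sqrt\epsilon$. Then (A.6), with $v=\Delta\mathbf G_+^\top\mathbb Ew$, gives $\|\Pi F_2\|_{L^q}=O(q\eta^{10}/\iota^2)$.

**Cancellation.** Substitute (A.3) and (A.7) into (A.8). The terms linear in $T$ and $T'$ cancel because $1/\tau=\epsilon_0\bar f$. The term $\langle\xi,e\rangle/\tau$ has $L^q$ norm $O(\epsilon\iota^4)$. We obtain

$$\partial_t\log p_t=\epsilon_0\big(\theta_\ell'f(T')-\theta_\ell f(T)\big)+D_t,\qquad \|D_t\|_{L^q}=O(\epsilon\iota^3).$$

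The first term has absolute value at most $\epsilon_0$. By Lemma A.3 with $a'=\iota\epsilon$, the laws $p_0,p_1$ are $((1-2\iota)\epsilon,3\delta^2)$-indistinguishable.

Line 3 differs from the plain Laplace test with probability at most $\delta^2$. That test has privacy loss at most $4L|\Delta\Phi|\le\iota\epsilon$. Composition proves (a) when $\Phi<1$, and by symmetry when $\Phi'<1$. Otherwise both outputs are $\perp$.

### A.4 Accuracy and Running Time

Under the conditions of (b), all $\theta_i=1$ and $\Phi\le1/4$. The test fails with probability at most $\delta/2$. The claims about $\xi$ follow from Section A.2 and Lemma E.1.

For (c), compute the convex program $\Phi_1$ to accuracy $\eta\epsilon$. The resulting test is $(4L\eta\epsilon,O(\delta^2))$-indistinguishable from the exact one. If it passes, then $\Phi_1\le2$, so (A.4) holds and Lemma E.5 samples (4.1) for any $\lambda$.

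The map $\lambda\mapsto\lambda+\mathbb E_\lambda\xi$ has Jacobian $\mathbf I-\operatorname{Cov}_\lambda(\xi)$, so it contracts by a factor of at least two. Its fixed point is the desired tilt, which has norm at most $m/\iota$. Iterate it from zero, estimating each mean from polynomially many samples. Sub-Gaussian concentration gives a tilt within $\eta\epsilon$ of the desired one, with probability $1-\delta^2$.

Along the segment between the two tilts, the derivative of the log density is a centered linear function with $L^q$ norm $O(\sqrt q\,\eta\epsilon)$. Lemma A.3 bounds the effect of this error. Taking all sampling errors to total at most $\delta^2$ proves (c). ∎

## B Proof of Theorem 5.2

Consider two data sets differing in user $\ell$. We show that, for suitable bases, they give close inputs to Algorithm 1. By symmetry we may assume $\Phi_0<1$. In this section, differences of matrices with $m$ rows omit row $\ell$.

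Every row has at most $2k$ observations, and every column at most $Ld+1$. Hence $\|\omega\|$ and $\|\mathbf Y\|$ are $\widetilde O(\sqrt{kd})$.

**Singular spaces.** If $y,y'$ are the two versions of row $\ell$, then $\mathbf Y^\top\mathbf Y$ changes by $y'y'^\top-yy^\top$. Each of its eigenvalues changes by $\widetilde O(k)$. The first two tests thus give a spectral gap of at least $kd/(2L^2)$. The matrices $\mathbf C,\mathbf C'$ and their inverses have norm $\widetilde O(1)$.

Let $\mathbf P=\mathbf{WW}^\top/n$. By the fourth test, every preprocessed row $x$ satisfies $\|\mathbf Px\|=\widetilde O(k/\sqrt n)$. Lemma E.3 bounds the principal angles between the two right singular spaces:

$$\|\sin\Theta\|_F=\widetilde O\big(\sqrt{k/n}/d\big).$$

Choose bases with $\mathbf W^\top\mathbf W'/n=\cos\Theta$. Then

$$\|\Delta\mathbf W\|_F=\widetilde O(\sqrt k/d),\qquad \|\mathbf P\Delta\mathbf W\|_F\le\sqrt n\|\sin\Theta\|_F^2=\widetilde O(\eta\sqrt k/d).$$

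**Factors.** Put $\mathbf A=\mathbf{YW}/k$. All rows of $\mathbf A$ and $\mathbf A'$ are $\widetilde O(1)$, by the fourth test and the bound on $\Delta\mathbf W$. Since $\|\mathbf Y(\mathbf I-\mathbf P)\|\le\eta\sqrt{kd}$,

$$\|\Delta\mathbf A\|_F=\widetilde O(\eta/\sqrt d).$$

By (4.2), $\mathbf C=\mathbf A^\top\mathbf A/m$. Using $\sqrt p\le\eta$,

$$\|\Delta\mathbf C\|=\widetilde O\big(1/m+\eta/\sqrt{md}\big)=\widetilde O\big(\eta/\sqrt{md}\big).$$

The identities $\widehat{\mathbf U}=\mathbf{AC}^{-1/2}$ and $\widehat{\mathbf V}=\mathbf{WC}^{1/2}$ now give

$$\|\Delta\widehat{\mathbf U}\|_F=\widetilde O(\eta/\sqrt d),\qquad \|\Delta\widehat{\mathbf V}\|_F=\widetilde O(\sqrt k/d).\tag{B.1}$$

Since $\hat v_j=d^{-1}\sum_iY_{ij}\hat u_i$, Cauchy–Schwarz gives $\|\Delta\hat v_j\|=\widetilde O(1/d)$ for each $j$. It follows that $\|\Delta\mathbf W\|_{2,\infty}=\widetilde O(1/d)$. In particular, all factor rows and residual entries are $\widetilde O(1)$ on both data sets.

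**Gradients.** For $i\ne\ell$,

$$\Delta R_{ij}=-\omega_{ij}\big(\langle\hat u_i',\Delta\hat v_j\rangle+\langle\Delta\hat u_i,\hat v_j\rangle\big).\tag{B.2}$$

Thus $\|\Delta\mathbf R\|_F=\widetilde O(\sqrt{k/d})$ and $\sum_{i\ne\ell}\|\Delta\tilde g_i\|_F^2=\widetilde O(1/d)$. Both $\gamma_i$ and $g_i$ are $\widetilde O(1)$-Lipschitz functions of $\tilde g_i$. With $a_i=\gamma_i\hat u_i$, we get

$$\sum_{i\ne\ell}\big(\|\Delta g_i\|^2+\|\Delta a_i\|^2\big)=\widetilde O(1/d).\tag{B.3}$$

By (3.1), $1/d\lesssim\eta^{40}\epsilon$. This proves the second condition in (5.1).

**Tests.** Equations (B.1) and (B.3) give $\|\Delta\mathbf H_j\|=\widetilde O(1/d)$. Replacing row $\ell$ of $\mathbf R$ changes $\|\mathbf R\|^2$ by $\widetilde O(k)$. The other rows change it by $\widetilde O(\sqrt{kd}\sqrt{k/d})=\widetilde O(k)$. Together with the earlier bounds, each of the six tests changes by $\widetilde O(1/(\eta^2d))\le\eta\epsilon$. This proves the first condition in (5.1).

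**The gradient step.** By (B.2), row $j$ of the first block of $\Gamma(\Delta b+\sum_{i\ne\ell}\Delta g_i)$ is

$$\Big(d\mathbf I-\sum_{i\ne\ell}\omega_{ij}a_i'\hat u_i'^\top\Big)\Delta\hat v_j+\sum_{i\ne\ell}R_{ij}\Delta a_i-\sum_{i\ne\ell}\omega_{ij}a_i'\langle\Delta\hat u_i,\hat v_j\rangle.$$

The matrix in parentheses has norm $\widetilde O(\eta d)$, by the sixth test. The fifth test gives $\|\mathbf R\|\le\eta\sqrt{kd}$. Over all $j$, the three terms therefore have Frobenius norms

$$\widetilde O\big(\eta d\cdot\sqrt k/d\big),\qquad \widetilde O\big(\eta\sqrt{kd}/\sqrt d\big),\qquad \widetilde O\big(\|\omega\|\,\eta/\sqrt d\big).$$

Each is $\widetilde O(\eta\sqrt k)$, while $\Gamma\asymp\sqrt k$. The padding block of $\sum_{i\ne\ell}\Delta g_i$ has norm $\widetilde O(d^{-1/2})$ by (B.3). This proves the third condition in (5.1).

By Theorem 5.1(a) and (c), the published space is $(\epsilon,\delta)$-differentially private. The predictions of users other than $\ell$ depend only on this space and their own data. ∎

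## C Proof of Theorem 5.3

The clipped loss is $\widetilde O(1)$, and $\widetilde O(\delta)=o(1/B)$ by (3.1). We may therefore discard events of probability $O(\delta)$. By Theorem 5.1(c), it suffices to analyze the exact sampler.

Write $\mathbf X^*=\mathbf{UV}^\top$ with $\mathbf U=\sqrt m\,\mathbf U^*$. Then $\|u_i\|^2\le\beta r$ and $\|v_j\|\le L$. The matrix $\mathbf S=\mathbf V^\top\mathbf V/n$ satisfies $\operatorname{tr}\mathbf S\le1$ and $\mathbf S\succeq\mathbf I/L$. Put

$$\zeta=\min\{k,d\}^{-1/2}\lesssim1/(K\sqrt B).$$

We use Lemma E.4 after truncating the Gaussian noise symmetrically at $O(\sqrt L)$, with union bounds over rows and columns. Outside the discarded events, line 1 changes nothing and each column has at most $2d$ observations. The matrix $\mathbf N=\mathbf Y-p\mathbf X^*$ has norm $\widetilde O(\zeta\sqrt{kd})$. Hence

$$\sigma_r(\mathbf Y)^2\ge kd/(2L),\qquad \sigma_{r+1}(\mathbf Y)^2=\widetilde O(\zeta^2kd).\tag{C.1}$$

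**Initialization.** By Lemma E.3, choose the basis so that $\|\widehat{\mathbf U}-\mathbf U\|=\widetilde O(\zeta\sqrt m)$. We claim that

$$\|\widehat{\mathbf U}-\mathbf U\|_{2,\infty}+\|\widehat{\mathbf V}-\mathbf V\|_{2,\infty}=\widetilde O(\zeta).\tag{C.2}$$

Let $y^j,N^j$ be the $j$-th columns of $\mathbf Y,\mathbf N$. Both have norm $\widetilde O(\sqrt d)$. Let $\mathbf Q$ and $\mathbf Q_j$ be the top-$r$ projectors of $\mathbf{YY}^\top$ and $\mathbf{YY}^\top-y^jy^{j\top}$, computed from the raw observations. Then $\mathbf Q_j$ is independent of $N^j$. Set $\alpha=\|\widehat{\mathbf U}\|_{2,\infty}$. Lemmas E.3 and E.4 give

$$\|\mathbf Q-\mathbf Q_j\|=\widetilde O\Big(\frac{\|\mathbf Q_jy^j\|}{k\sqrt d}\Big),\qquad \|\mathbf Q_jN^j\|=\widetilde O\Big(\sqrt p+\frac\alpha{\sqrt m}+\|\mathbf Q-\mathbf Q_j\|\Big).$$

Also $\|\mathbf Q_jy^j\|\le\widetilde O(d/\sqrt m)+\|\mathbf Q_jN^j\|$. Solving these inequalities gives $\|\mathbf Q_jy^j\|=\widetilde O((d+\alpha)/\sqrt m)$, and then

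$$\|\mathbf QN^j\|\le\|\mathbf Q_jN^j\|+\|\mathbf Q-\mathbf Q_j\|\,\|N^j\|=\frac d{\sqrt m}\,\widetilde O(\zeta+\alpha/d).$$

Since $\hat v_j=(\widehat{\mathbf U}^\top\mathbf U/m)v_j+\widehat{\mathbf U}^\top N^j/d$, we obtain $\|\hat v_j-v_j\|=\widetilde O(\zeta+\alpha/d)$.

By (4.2), $\hat u_i=\mathbf C^{-1}k^{-1}\sum_jY_{ij}\hat v_j$. This first gives $\alpha=\widetilde O(1+\alpha/d)$, so $\alpha=\widetilde O(1)$. It follows that $\mathbf C=\mathbf S+\widetilde O(\zeta)$. Lemma E.4 gives $k^{-1}\sum_jY_{ij}v_j=\mathbf Su_i+\widetilde O(\zeta)$, which completes (C.2).

**The tests pass.** By (C.2), $R_{ij}=\omega_{ij}(\nu E_{ij}+\widetilde O(\zeta))$. Lemma E.4 now gives

$$\|\mathbf R\|=\widetilde O(\zeta\sqrt{kd}),\qquad \frac{\|\mathbf R_{i*}\|^2}k=\nu^2+\widetilde O(\zeta),\qquad \frac{\|\mathbf R^\top\widehat{\mathbf U}\|_{2,\infty}}d=\widetilde O(\zeta).$$

Our choice of $\Gamma$ then ensures $\gamma_i=1$ for all $i$. Also $\mathbf H_j=\mathbf I+\widetilde O(\zeta)$ and $\|\mathbf W\|_{2,\infty}\le2L$. With (C.1), this shows $\Phi_0=o(1)$.

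Two users share $\widetilde O(1+kp)$ rated items. Therefore, for $i\ne i'$,

$$|\langle g_i,g_{i'}\rangle|=\widetilde O(1/k+p)\le\eta^3.$$

Moreover,

$$\|\mathbf G\|^2=\widetilde O(1+\|\mathbf R\|^2/k)=\widetilde O(1+d/k)=\widetilde O(1/(K\epsilon)).$$

Theorem 5.1(b) applies. If $\boldsymbol\Xi$ is the first block of $\xi$, then

$$\mathbf Z=\mathbf V+s\boldsymbol\Xi+\mathbf D,\qquad \|\mathbf D\|_{2,\infty}=\widetilde O(\zeta),\qquad rs^2=r(\Gamma\tau/d)^2=\frac{1+o(1)}B.$$

**Approximation error.** Take $a=1/(1+rs^2)$. The noise has mean zero and covariance $\mathbf I+o(1)$, so

$$\frac1n\mathbb E\|a(\mathbf V+s\boldsymbol\Xi)-\mathbf V\|_F^2\le(1-a)^2+(1+o(1))a^2rs^2=\frac{1+o(1)}{1+B}.$$

Adding $a\mathbf D$ preserves this bound, since $\widetilde O(\zeta)=o(B^{-1/2})$. As $\mathbf U^\top\mathbf U=m\mathbf I$,

$$\frac1{mn}\sum_i\mathbb E\min_w\|\mathbf Zw-\mathbf Vu_i\|^2\le\frac{1+o(1)}{1+B}.\tag{C.3}$$

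**Local least squares.** Fix user $i$, and replace her data in the server's input by an independent copy. By privacy of the published space, her original expected loss is at most $e^\epsilon$ times the new one, plus $\widetilde O(\delta)$. The new $\mathbf Z$ has the same law and is independent of the ratings she fits.

Sub-Gaussianity gives $\|\mathbf Z\|_{2,\infty}=\widetilde O(1)$ and $\mathbf V^\top\mathbf Z/n=\mathbf S+\widetilde O(\zeta)$. Hence $\sigma_r(\mathbf Z)\ge\sqrt n/(2L)$. Let $w^*$ be her minimizer in (C.3). The residual $x=\mathbf Vu_i-\mathbf Zw^*$ has entries $\widetilde O(1)$ and satisfies $\mathbf Z^\top x=0$. By Lemma E.4, her fitted coefficient obeys

$$\hat w-w^*=\Big(\frac1k\sum_j\omega_{ij}z_jz_j^\top\Big)^{-1}\frac1k\sum_j\omega_{ij}z_j(x_j+\nu E_{ij})=\widetilde O(k^{-1/2}).$$

By orthogonality, fitting adds $\widetilde O(1/k)=o(1/B)$ to her error per entry. Clipping cannot increase the error. Averaging over users and using (C.3) proves the theorem. ∎

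## D Proof of Theorem 5.4

**A prior.** Form $r$ disjoint groups of $m_0=\lceil m/(\beta r)\rceil$ users, and set all other rows to zero. Users in a group share one row, drawn from $N(0,s^2\mathbf I_n)$ independently across groups. Here $s^2<\beta$ is fixed.

The left singular space is spanned by the group indicators, so $\|\mathbf U^*\|_{2,\infty}^2=1/m_0\le\beta r/m$. Gaussian concentration shows that the other conditions defining $\mathcal X$ fail with probability $O(e^{-c'n}+ne^{-c'\log^2m})$ for some $c'>0$.

Clip all predictions to $[-L^2,L^2]$, which does not increase the loss on $\mathcal X$. By Cauchy–Schwarz and (3.1), matrices outside $\mathcal X$ contribute $o(1/B)$ to the Bayes risk. It is enough to bound that risk from below.

**A tracing identity.** Fix a group with row $x$, and a member $i_0$ with prediction $\hat x$. Define

$$a=\frac{\mathbb E\langle\hat x,x\rangle}{ns^2},\qquad z=\hat x-ax,\qquad \varrho^2=\frac{\mathbb E\|z\|^2}n.$$

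Then $|a|=\widetilde O(1)$, and her error per entry is $\mathcal E=(1-a)^2s^2+\varrho^2$. Integrating by parts in the prior and differentiating the Gaussian likelihood gives

$$na=\sum_j\mathbb E\big[\partial_{x_j}\mathbb E(\hat x_j\mid x)\big]=\frac1\nu\sum_{i\in\text{group}}\mathbb EA_i,\qquad A_i=\sum_j\omega_{ij}E_{ij}z_j.\tag{D.1}$$

Cauchy–Schwarz gives $\mathbb EA_{i_0}\le\sqrt{kn}\,\varrho$.

**The other users.** For $i\ne i_0$, the output $\hat x$ is private with respect to user $i$. Any two densities $P,P'$ satisfy

$$|P-P'|\le\tanh(\epsilon/2)(P+P')+(P-e^\epsilon P')_++(P'-e^\epsilon P)_+.$$

If they are $(\epsilon,\delta)$-indistinguishable, each of the last two terms integrates to at most $\delta$.

Condition on $\mathbf X^*$, the observation pattern and all other users' noise. Apply the inequality to the laws of $\hat x$ when user $i$ has noise $\mathbf E_{i*}$ and $-\mathbf E_{i*}$. For fixed $\hat x$, the statistic $A_i$ is odd in this noise, and $\mathbb E\sup_{\hat x}|A_i|=\widetilde O(k)$. Hence

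$$\mathbb EA_i\le\tanh(\epsilon/2)\,\mathbb E|A_i|+\widetilde O(\delta k).$$

Let $z'$ be obtained by running the method with an independent copy of user $i$'s observations. It has the law of $z$ and is independent of her original indicators and noise. Privacy gives

$$\mathbb E|A_i|\le e^\epsilon\,\mathbb E\Big|\sum_j\omega_{ij}E_{ij}z_j'\Big|+\widetilde O(\delta k)\le e^\epsilon\sqrt{2k/\pi}\,\varrho+\widetilde O(\delta k).$$

Since $\epsilon\to0$,

$$\mathbb EA_i\le(1+o(1))\frac{\epsilon\sqrt k}{\sqrt{2\pi}}\,\varrho+\widetilde O(\delta k).\tag{D.2}$$

**Part (a).** Insert these bounds in (D.1). User $i_0$ contributes at most $\sqrt p\,\varrho/\nu$ to $a$, and $\widetilde O(\delta d)=o(1)$. Thus $a\le\sqrt J\varrho+o(1)$, where $J=(1+o(1))B/\beta$. By Cauchy–Schwarz,

$$1-o(1)\le(1-a)+\sqrt J\varrho\le\sqrt{(s^{-2}+J)\,\mathcal E}.$$

The groups contain at least a $1/\beta$ fraction of the users. The risk is therefore at least

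$$\frac{1-o(1)}{\beta/s^2+B}.\tag{D.3}$$

Letting $s^2\uparrow\beta$ proves (a).

**Part (b).** Rényi calibration bounds the KL divergence between neighboring output laws by $\rho\le\epsilon^2/(4L)$. Under the conditioning above, convexity bounds the mutual information between $\mathbf E_{i*}$ and $\hat x$ by $\rho$. A law with mean $v$ has KL divergence at least $\|v\|^2/2$ from the standard Gaussian. So the posterior mean of $\mathbf E_{i*}$ has expected squared norm at most $2\rho$. Cauchy–Schwarz and the same resampling step give

$$\mathbb EA_i\le\sqrt{2\rho}\,\Big(\mathbb E\sum_j\omega_{ij}z_j^2\Big)^{1/2}\le\sqrt{2\rho}\,\big(e^\epsilon k\varrho^2+\widetilde O(\delta k)\big)^{1/2}.$$

Use this in place of (D.2). The additive term contributes $\widetilde O(\sqrt{B\delta})=o(1)$ to $a$, and $p=o(B/L)$. The proof of (a) then applies with $\pi B/L$ in place of $B$.

**The smaller class.** Center the $r$ Gaussian rows at fixed sign vectors with pairwise inner products $o(n)$, and take $s^2=\log^{-3}m$. Except with probability $O(ne^{-(\log^2m)/2})$, all their entries are $\pm1+o(1)$. The matrix then lies in $\mathcal X$ and has $\|\mathbf V^*\|_{2,\infty}^2=(1+o(1))r/n$. Subtracting the centers from $x$ and $\hat x$ leaves the proof of (D.3) unchanged. That bound is $(1-o(1))/B$ when $B/\log^3m\to\infty$. ∎

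## E Auxiliary Lemmas

**Lemma E.1** (Bakry and Émery, 1985; Aida and Stroock, 1994). Suppose a law has density $e^{-H}$ with $\nabla^2H\succeq\mathbf I/2$. There is an absolute constant $C$ such that every smooth integrable $F$ and every $q\ge2$ satisfy

$$\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla F\|\,\big\|_{L^q}.$$

**Lemma E.2** (Chen et al., 2011). For bounded continuous $\psi$ and standard normal $T_0$, the equation $u'(t)-tu(t)=\psi(t)-\mathbb E\psi(T_0)$ has a $C^1$ solution with $\|u\|_\infty\le\sqrt{2\pi}\|\psi\|_\infty$ and $\|u'\|_\infty\le4\|\psi\|_\infty$.

**Lemma E.3** (Davis and Kahan, 1970). Let $\mathbf A,\mathbf A'$ be symmetric, with ordered eigenvalues satisfying $\lambda_r(\mathbf A)>\lambda_{r+1}(\mathbf A')$. Let $\mathbf P$ be the top-$r$ projector of $\mathbf A$. The principal angles between the two top-$r$ eigenspaces satisfy

$$\|\sin\Theta\|_F\le\frac{\|(\mathbf A'-\mathbf A)\mathbf P\|_F}{\lambda_r(\mathbf A)-\lambda_{r+1}(\mathbf A')}.$$

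**Lemma E.4** (Tropp, 2012). Let $\mathbf M_i$ be independent centered $d_1\times d_2$ matrices with $\|\mathbf M_i\|\le A$. Put $v=\max\{\|\sum_i\mathbb E\mathbf M_i\mathbf M_i^\top\|,\|\sum_i\mathbb E\mathbf M_i^\top\mathbf M_i\|\}$. With probability at least $1-(d_1+d_2)e^{-t}$,

$$\Big\|\sum_i\mathbf M_i\Big\|\le\sqrt{2vt}+\tfrac23At.$$

**Lemma E.5** (Dwivedi et al., 2019). Suppose a density $e^{-H}$ on $\mathbb R^N$ satisfies $\mathbf I/2\preceq\nabla^2H\preceq2\mathbf I$. It can be sampled to total variation error $\kappa$ using $\operatorname{poly}(N,\log(1/\kappa))$ evaluations of $\nabla H$ and of $H$ up to an additive constant, after its mode has been approximately located by gradient descent.
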